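# One Mode at a Time: The Approximation Threshold of Biclustering and Tensor Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tensor clustering partitions every mode of an order-$m$ array so that the resulting blocks are nearly constant. The standard approximation algorithm clusters each mode separately and takes the product of the partitions. Its guarantee deteriorates with $m$, and it has been open whether an algorithm that coordinates the modes can avoid this loss. We show that none can, unless P = NP. For absolute error, the product loses a factor of exactly $1/(2^{1/m}-1)$ in the worst case. Improving on this factor is NP-hard, even for binary data and even with any constant multiple of the allowed number of clusters. In particular, the bound $1+\sqrt2$ proved for binary matrices by Puolamäki, Hanhijärvi and Garriga in 2008 is tight, extends to real matrices, and cannot be beaten in polynomial time. For every entrywise $\ell_p$ norm we determine the best polynomial-time ratio up to an absolute constant: it is $m^{1/p}$ for $p\le2$ and $\sqrt{m\min(p,m)}$ for $p\ge2$.

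## 1. Introduction

Many data sets are arrays indexed by several kinds of objects. A common way to summarize one is to group the objects of each kind and replace every block of the resulting grid by a single number. For matrices this is called *biclustering* or *co-clustering* [Har72, BDGMM07]. For arrays of order $m$ it is called *tensor clustering* [JSB09].

For instance, suppose a binary table records whether each gene is active in each tissue at each time. An analyst wants groups of genes, tissues and times such that predicting the majority bit in every block makes few mistakes. She can run $k$-median three times, once per mode, and combine the three answers. This *mode-wise* method needs no special software, and it underlies the known worst-case guarantees [PHG08, ADK12, JSB09].

Its weakness is that the runs do not communicate. Each discards some of the variation in the data. A good joint solution may discard the same variation in every mode, whereas separate runs may discard different parts, and then their errors accumulate. The known bounds accordingly grow with $m$. To our knowledge, no lower bound for general algorithms that grows with $m$ was known. Even for binary matrices, it was not known whether the bound $1+\sqrt2$ of [PHG08] is attained by the mode-wise method itself.

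This paper determines how much the mode-wise method loses, and shows that the loss is unavoidable in polynomial time. The table gives the ratios, measured in the norm rather than its $p$th power. The upper bounds are to be multiplied by the ratio of the one-way clustering subroutine.

| Norm | Earlier arguments | Mode-wise, $\rho_p^+(m)$ | NP-hard to beat, $\rho_p^-(m)$ |
|---|---|---|---|
| $p=1$, $m=2$ | $3$; $1+\sqrt2$ if binary | $1+\sqrt2$ | $1+\sqrt2$ |
| $p=1$ | $2m-1$ | $1/(2^{1/m}-1)$ | $1/(2^{1/m}-1)$ |
| $1<p<2$ | $2m-1$ | $2(2m)^{1/p}$ | $m^{1/p}$ |
| $p=2$ | $\sqrt m$ | $\sqrt m$ | $\sqrt m$ |
| $2<p<\infty$ | $2m-1$ | $2\sqrt{m\min(p,m)}$ | $(\mathbb E\lvert S_m\rvert^p)^{1/p}$ |
| $p=\infty$ | $2m-1$ | $m$ | $m$ |

Here $S_m$ is a sum of $m$ independent random signs. The last two columns always agree up to an absolute constant.

The results come in three steps. First, we prove a sharp isoperimetric inequality on product spaces, which gives the constant for absolute error. Second, we construct tensors in which any clustering of a mode must forget at least one of several hidden components. These show that the constant is attained. Finally, we let the choice of forgotten component encode a label cover instance, so that getting the modes to forget the same component is NP-hard. For $p=1$ and $p=2$, when a constant factor more clusters is allowed, the resulting hardness matches a polynomial-time algorithm exactly.

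## 2. Background and related work

### 2.1 Background on tensor clustering

Fix $m\ge2$ and $p\in[1,\infty]$. The input is a tensor $A:X_1\times\dots\times X_m\to\mathbb R$ and integers $k_1,\dots,k_m$. An index tuple is a *cell*, and fixing one index gives a *slice*. A *clustering* $\mathcal P=(\mathcal P_1,\dots,\mathcal P_m)$ consists of a partition of each $X_j$. Its *blocks* are the products $C_1\times\dots\times C_m$ with $C_j\in\mathcal P_j$. Its error is
$$\mathrm{err}_p(\mathcal P)=\min\{\|A-B\|_p: B\text{ is constant on every block}\},$$
where the norm is entrywise. We write $\mathrm{OPT}_p$ for the least error subject to $|\mathcal P_j|\le k_j$ for all $j$.

The *one-way error* $\mathrm{err}^j_p(\mathcal P_j)$ is the error when all other modes are partitioned into singletons. Minimizing it is ordinary clustering of the slices in mode $j$. This is $k$-median in $\ell_1$ when $p=1$, and $k$-means when $p=2$. Refining a partition never increases the error, so
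$$\min_{|\mathcal P_j|\le k_j}\mathrm{err}_p^j(\mathcal P_j)\le\mathrm{OPT}_p. \tag{1}$$

One-way clustering has a polynomial-time approximation ratio bounded by an absolute constant. Indeed, restricting the centers to input slices at most doubles each distance, and metric $k$-clustering has a constant-factor approximation under every monotone symmetric norm of the distances [CS19].

### 2.2 Label cover and sunflowers

A *label cover* instance is a bipartite graph $(U,W,\mathcal E)$ with alphabets $\Sigma_U,\Sigma_W$ and a map $\sigma_e:\Sigma_U\to\Sigma_W$ for each edge. A labeling $\ell$ satisfies $e=(u,w)$ if $\sigma_e(\ell(u))=\ell(w)$.

**Fact 2.1** ([ALMSS98, Raz98, Fei98]). *For every $\delta>0$ it is NP-hard to distinguish instances in which some labeling satisfies all edges from those in which every labeling satisfies at most a $\delta$ fraction. This holds for simple biregular graphs whose degrees and alphabets depend only on $\delta$.*

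A *$t$-sunflower* is a set of $t\ge2$ distinct tuples in which each coordinate is either constant or takes $t$ distinct values. Coordinates of the second kind are *free*. There is always at least one.

**Fact 2.2** ([ER60]). *Every finite set of $b$-tuples can be partitioned into $t$-sunflowers and at most $b!\,t^b$ singletons.*

This follows by encoding a tuple $z$ as the set $\{(i,z_i):i\le b\}$ and applying the sunflower lemma repeatedly.

### 2.3 Other related work

Puolamäki, Hanhijärvi and Garriga [PHG08] analyzed mode-wise clustering of matrices. They obtained $1+\sqrt2$ for absolute error on binary data and $2$ for squared error. Anagnostopoulos, Dasgupta and Kumar [ADK12] obtained $3$ for every $\ell_p$ norm and $\sqrt2$ for $\ell_2$. For order $m$, the same kind of triangle-inequality argument gives $2m-1$. Jegelka, Sra and Banerjee [JSB09] gave the first guarantees for tensors, covering separable metrics and Bregman divergences of bounded curvature. The factor $\sqrt m$ for $p=2$ comes from the argument used for the higher-order SVD [DDV00].

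Tensor clustering inherits the hardness of one-way clustering (see [CK19]). Those factors do not grow with $m$, and for $p\in\{1,2\}$ they disappear once enough extra clusters are allowed. Hardness results for particular matrix problems appear in [ADK12, WUB13, BFHN16], and average-case limits for planted models in [LZ22].

Our isoperimetric proof follows the usual induction on the dimension, as in [Bob97], and its profile resembles the one for grids in [BL91]. The hypergraph in our reduction is a variant of Feige's multi-prover system [Fei98].

## 3. Mode-wise clustering and isoperimetry

We analyze the following algorithm of [PHG08, ADK12, JSB09].

> **Algorithm 1: mode-wise clustering**
>
> **Input:** a tensor $A$ and integers $k_1,\dots,k_m$.
> 1. For each $j$, compute a partition $\mathcal P_j$ whose one-way error is at most $\alpha$ times the optimum with $k_j$ parts.
> 2. Return $(\mathcal P_1,\dots,\mathcal P_m)$, with the best constant on each block.

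**Absolute error and isoperimetry.** A block with the uniform measure is a product probability space. For a function $f$ on a finite product probability space with $m$ factors, put
$$D(f)=\min_c\mathbb E|f-c|,\qquad D_j(f)=\mathbb E\big[\min_c\mathbb E_j|f-c|\big],$$
where $\mathbb E_j$ averages over coordinate $j$ alone. These are the block's contributions, per cell, to $\mathrm{err}_1$ and $\mathrm{err}^j_1$. We compare them using the functions
$$\varphi_m(u)=m\,(u^{1-1/m}-u),\qquad \Phi_m(u)=\varphi_m(\max(u,1-u)).$$

**Lemma 3.1.** *On $[0,1]$ the following hold.*

*(a) $\Phi_m$ is concave, symmetric about $1/2$ and nondecreasing on $[0,1/2]$, with $\Phi_m(0)=0$.*

*(b) For $m\ge2$, $\Phi_m(u)\le\Phi_{m-1}(u)\le\Phi_1(u)=\min(u,1-u)$.*

*(c) For $m\ge2$, $\Phi_m(u)\le\varphi_m(u)$.*

*Proof.* (a) The function $\varphi_m$ is concave and vanishes at $1$. Since $2^{1/m}\le1+1/m$, on $[1/2,1]$ we have $\varphi_m'\le(m-1)2^{1/m}-m<0$. The claims follow.

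(b) We have $\varphi_m(u)=u\cdot m(u^{-1/m}-1)$, and $m(a^{1/m}-1)$ is nonincreasing in $m$ for $a\ge1$.

(c) On $[1/2,1]$ the function $\varphi_m(u)-\varphi_m(1-u)$ is convex, because $\varphi_m''$ is increasing. It vanishes at both endpoints, so it is nonpositive. ∎

**Lemma 3.2.** *If $f$ takes values in $\{0,1\}$ and has mean $\mu$, then $\sum_{j=1}^mD_j(f)\ge\Phi_m(\mu)$.*

*Proof.* We use induction on $m$. The case $m=1$ is an equality.

Let $m\ge2$, and let $u(z)$ be the mean of $f$ when the last coordinate equals $z$. Let $g$ be the majority value of $f$ along the last coordinate, and put $c=\mathbb Eg$. Since $g$ does not depend on $z$, we have $D_m(f)=\mathbb E|f-g|\ge\mathbb E|u(z)-c|$. Applying the induction hypothesis for each $z$ gives
$$\sum_jD_j(f)\ge\mathbb E\,\psi(u(z)),\qquad\text{where }\psi(u)=\Phi_{m-1}(u)+|u-c|.$$
By complementing $f$ and $g$ we may assume $\mu\le c$. If $c=0$ then $\mu=0$ and there is nothing to prove, so let $c>0$.

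Let $\lambda(u)=c+u\,(\Phi_{m-1}(c)/c-1)$ be the affine function that agrees with $\psi$ at $0$ and at $c$. Since $\Phi_{m-1}(c)\le\min(c,1-c)\le2c(1-c)$, we also have $\lambda(1)\le1-c=\psi(1)$. The function $\psi$ is concave on each of $[0,c]$ and $[c,1]$, so $\psi\ge\lambda$ everywhere. Hence $\sum_jD_j(f)\ge\lambda(\mu)$.

If $c\le1/2$, we use that $\lambda$ is nonincreasing:
$$\lambda(\mu)\ge\lambda(c)=\Phi_{m-1}(c)\ge\Phi_m(c)\ge\Phi_m(\mu).$$
If $c>1/2$, then $\Phi_{m-1}(c)=\varphi_{m-1}(c)$, and the AM–GM inequality gives
$$\lambda(\mu)=c+(m-1)\,\mu\,c^{-1/(m-1)}-m\mu\ \ge\ m\mu^{1-1/m}-m\mu=\varphi_m(\mu)\ge\Phi_m(\mu).\qquad∎$$

**Proposition 3.3.** *Every real-valued $f$ satisfies $\sum_jD_j(f)\ge m(2^{1/m}-1)\,D(f)$.*

*Proof.* For binary $f$ we have $D(f)=\min(\mu,1-\mu)$. By concavity, $\Phi_m(\mu)\ge2\Phi_m(1/2)\min(\mu,1-\mu)$, and $2\Phi_m(1/2)=m(2^{1/m}-1)$. So Lemma 3.2 gives the claim.

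For general $f$, write
$$\mathbb E|f-c|=\int_{\mathbb R}\mathbb E\big|\mathbf 1[f>s]-\mathbf 1[c>s]\big|\,ds.$$
A median of $f$ minimizes the integrand for all $s$ simultaneously, so $D(f)=\int D(\mathbf 1[f>s])\,ds$. The same identity holds for $D_j$, fiber by fiber. Integrating the binary case over $s$ finishes the proof. ∎

Equality holds for the conjunction of $m$ independent bits, each equal to $1$ with probability $2^{-1/m}$. This function will return in Section 4.

**Approximation analysis.** For the other norms we use two martingale inequalities. Martingale differences $\Delta_j$ satisfy $\|\sum_j\Delta_j\|_p^p\le2\sum_j\|\Delta_j\|_p^p$ for $1\le p\le2$ [vBE65], and $\|\sum_j\Delta_j\|_p^2\le(p-1)\sum_j\|\Delta_j\|_p^2$ for $2\le p<\infty$ [Rio09].

**Proposition 3.4.** *Every clustering satisfies $\mathrm{err}_p(\mathcal P)\le\rho_p^+(m)\max_j\mathrm{err}^j_p(\mathcal P_j)$.*

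*Proof.* For $p=1$, apply Proposition 3.3 to each block, multiply by the size of the block, and sum.

For $p=\infty$, the error is half the largest range of values in a block. Any two cells of a block are joined by $m$ steps, one per mode, and step $j$ changes the value by at most $2\,\mathrm{err}^j_\infty$.

Now let $1<p<\infty$. Let $\Pi_j$ average a tensor over the parts of $\mathcal P_j$ in mode $j$. These operators commute and are contractions in $\ell_p$. If $B$ attains $\mathrm{err}_p^j$, then $\Pi_jB=B$, so
$$\|A-\Pi_jA\|_p=\|(I-\Pi_j)(A-B)\|_p\le2\,\mathrm{err}_p^j.$$
For $p=2$ the factor $2$ can be dropped, since $I-\Pi_j$ is an orthogonal projection.

Put $A_0=A$, $A_j=\Pi_1\cdots\Pi_jA$, and
$$\Delta_j=A_{j-1}-A_j=\Pi_1\cdots\Pi_{j-1}(A-\Pi_jA).$$
Then $\|\Delta_j\|_p\le\|A-\Pi_jA\|_p$. Under the uniform measure on cells, the $A_j$ are conditional expectations of $A$ on decreasing $\sigma$-algebras. Thus $\Delta_m,\dots,\Delta_1$ are martingale differences. Their sum is $A-A_m$, and $A_m$ is constant on blocks. The two martingale inequalities, together with the triangle inequality when $p>m$, give the stated bounds. ∎

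Combining this with (1) yields the guarantee.

**Theorem 3.5.** *Algorithm 1 returns a clustering of error at most $\alpha\,\rho_p^+(m)\,\mathrm{OPT}_p$. For absolute error on real tensors, its ratio is at most $\alpha/(2^{1/m}-1)$.*

**Extra clusters.** Theorem 3.5 does not require $|\mathcal P_j|\le k_j$. With a constant factor more parts, $\alpha$ can be brought close to $1$. The next lemma combines known sampling [IKI94, LMW02] and greedy [HT16] arguments.

**Lemma 3.6.** *For $p\in\{1,2\}$ and fixed $\varepsilon\in(0,1/2)$, a one-way clustering with $O(k\log(1/\varepsilon))$ parts and error at most $1+\varepsilon$ times the optimum for $k$ parts can be found in polynomial time.*

*Proof.* Here the cost is the $p$th power of the error, and $\mathrm{opt}$ is the optimal cost. Draw $r$ independent uniform points from an optimal cluster, with $r$ odd. For $p=2$, their mean has expected cost $1+1/r$ times that of the cluster.

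For $p=1$, take their coordinatewise median. By the level-set identity it suffices to consider one binary coordinate with minority fraction $\mu<1/2$. Let $P$ be the probability that the minority value wins the sample. Markov's inequality gives $P\le2\mu$, and Chebyshev's gives $P\le\mu/(r(1/2-\mu)^2)$. By their geometric mean, the excess cost per point is $(1-2\mu)P\le\mu\sqrt{8/r}$.

Thus, for a constant $r$, the means or medians of all $r$-tuples include $k$ centers of total cost $c^*\le(1+\varepsilon/2)\,\mathrm{opt}$. Start from a constant-factor solution and add candidates greedily. When the current cost is $c$, one of those $k$ centers lowers it by at least $(c-c^*)/k$. After $O(k\log(1/\varepsilon))$ additions the cost is at most $(1+\varepsilon)\,\mathrm{opt}$. ∎

## 4. Hardness of coordinating the modes

We now build tensors whose entries depend on several independent components. Each mode will have to forget a component, but may choose which one. We first compute the cost of forgetting, and then enforce the choice with a gadget. One gadget gives the worst case of Algorithm 1, and many gadgets give the reduction. We assume $p<\infty$ until the proof of Theorem 4.7.

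### 4.1 The cost of forgetting

A *template* consists of independent, finitely supported random variables $(\omega_r)_{r\in Q}$, with $Q$ finite, and a real function $F(\omega)$. The cost of forgetting $R\subseteq Q$ is
$$\kappa(R)=\mathbb E\Big[\min_c\ \mathbb E\big(|F-c|^p\ \big|\ \omega_{Q\setminus R}\big)\Big].$$
It is nondecreasing in $R$, with $\kappa(\emptyset)=0$ and $\kappa(Q)\le\mathbb E|F|^p$.

The main example is the *conjunction* $F=\prod_r\omega_r$, where $\omega_r$ is a bit with mean $\theta_r$. Writing $\theta_R=\prod_{r\in R}\theta_r$, we have
$$\kappa(R)=\theta_{Q\setminus R}\;b_p(\theta_R),\qquad b_p(u)=\min_c\big(u|1-c|^p+(1-u)|c|^p\big). \tag{2}$$

**Lemma 4.1.** *Let $|Q|\ge m$ and $\varepsilon>0$. There is an integer-valued template, binary if $p\le2$, in which $\kappa(R)=\kappa_{|R|}$ depends only on $|R|$, $\kappa_1>0$, and $(\kappa_m/\kappa_1)^{1/p}\ge\rho^-_p(m)-\varepsilon$.*

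*Proof.* For $p\le2$, use the conjunction with every $\theta_r=\theta$. Then $\kappa_m/\kappa_1=\theta^{1-m}b_p(\theta^m)/b_p(\theta)$.

If $p=1$, then $b_1(u)=\min(u,1-u)$. With $\theta=2^{-1/m}$ the ratio is $\theta/(1-\theta)=1/(2^{1/m}-1)$.

If $1<p\le2$, the choice $c=1$ gives $b_p(u)\le1-u$. The minimizing $c$ therefore tends to $1$ as $u\to1$, and so $b_p(u)=(1-o(1))(1-u)$. The ratio tends to $m$ as $\theta\to1$.

For $p>2$, let the $\omega_r$ be random signs and let $F$ be their sum. By symmetry and convexity, $\kappa_i=\mathbb E|S_i|^p$. ∎

### 4.2 A gadget that forces a choice

Fix a template, a finite set $\Sigma$, and maps $\pi_1,\dots,\pi_m:\Sigma\to Q$. Every mode of the gadget is indexed by
$$Y=[T]\times[N]^\Sigma.$$
We write $y=(s,x)$, call $s$ the *seed*, and regard $y$ as a tuple with $|\Sigma|+1$ coordinates. A *line in direction* $\ell\in\Sigma$ is a set of $N$ points that differ only in $x_\ell$.

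The *$r$-key* of a cell $((s_1,x_1),\dots,(s_m,x_m))$ consists of all $m$ seeds and all coordinates $x_{j,\ell}$ with $\pi_j(\ell)=r$. For each $r$ and each possible $r$-key, draw an independent copy of $\omega_r$. The entry of the tensor $G$ at a cell is $F$ applied to the copies selected by the cell's keys.

In the reduction, some slices will behave as though they must be predicted by zero. We therefore allow each partition of $Y$ to have at most one *marked* part, and define
$$\mathrm{cost}(G,\mathcal P)=|Y|^{-m}\min_B\|G-B\|_p^p,$$
where $B$ is constant on blocks and vanishes on every block with a marked factor.

Call $\mathcal P_j$ *regular* if each unmarked part is a singleton or a $t$-sunflower. In that case, the set of components forgotten at $y$ is determined by the part containing $y$:

- $R_j(y)=\emptyset$ if the part is an unmarked singleton;
- $R_j(y)=Q$ if the part is marked, or is a sunflower whose seed is free;
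- $R_j(y)=\{\pi_j(\ell):x_\ell\text{ is free}\}$ for any other sunflower.

**Lemma 4.2.** *Fix the template, $\Sigma$ and $\eta>0$. For all large $t$, all $N$, and all $T$ large enough in terms of these, every choice of $\pi_1,\dots,\pi_m$ admits an outcome $G$ with the following properties.*

*(a) Let $r\in Q$. Suppose that no part is marked, and that each $\mathcal P_j$ consists either of singletons or of the lines in one direction $\ell_j$ with $\pi_j(\ell_j)=r$. Then only component $r$ varies within a block, and $\mathrm{cost}(G,\mathcal P)\le\kappa(\{r\})+\eta$.*

*(b) If every $\mathcal P_j$ is regular, then for independent uniform $y_1,\dots,y_m\in Y$,*
$$\mathrm{cost}(G,\mathcal P)\ge\mathbb E\,\kappa\big(R_1(y_1)\cup\dots\cup R_m(y_m)\big)-\eta.$$

*Proof.* Let $F$ take $K$ values, and put $\Lambda=(2\max|F|)^p$. We first bound the expected cost of a fixed clustering, and then treat all clusterings at once.

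In case (a), the $r'$-key is constant on a block for every $r'\ne r$. Predict the best constant given those components. The expected loss at each cell is $\kappa(\{r\})$.

In case (b), a block with a marked factor has expected loss $\mathbb E|F|^p\ge\kappa(Q)$ per cell, and a product of unmarked singletons has loss $0=\kappa(\emptyset)$. Consider any other block, and let $R$ be the union of its forgotten sets. Identify each sunflower factor with $\mathbb Z_t$. Split the block into *diagonals*, the orbits of adding $1$ in all sunflower factors at once. Giving each diagonal its own constant can only lower the cost.

A diagonal has $t$ cells and runs through the whole of each sunflower factor. Its $r$-keys are therefore pairwise distinct for $r\in R$, and all equal for $r\notin R$. Given the shared components outside $R$, its entries are $t$ independent draws from the conditional law $\nu$ of $F$.

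Their empirical law $\hat\nu$ satisfies $\mathbb E\|\hat\nu-\nu\|_1\le\sqrt{K/t}$. The function $\nu\mapsto\min_c\sum_a\nu(a)|a-c|^p$ is $\Lambda$-Lipschitz in $\ell_1$. So the expected loss per cell is at least $\kappa(R)-\Lambda\sqrt{K/t}$, which is at least $\kappa(R)-\eta/2$ for large $t$.

Finally, group the random copies by their tuple of seeds. This gives $T^m$ independent groups. Each affects a $T^{-m}$ fraction of the cells, so it changes the cost of any clustering by at most $\Lambda T^{-m}$. By McDiarmid's inequality, the cost of a fixed clustering is more than $\eta/2$ from its expectation with probability at most
$$2\exp\big(-\eta^2T^m/(2\Lambda^2)\big).$$
There are at most $(|Y|+1)^{m|Y|}=\exp(O(T\log T))$ clusterings with marks. Since $m\ge2$, a union bound succeeds for large $T$. ∎

### 4.3 The worst case of mode-wise clustering

We give each mode two options: a component shared by all modes, and a private component that is slightly cheaper to forget.

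**Theorem 4.3.** *For every $m\ge2$ and $\varepsilon>0$ there are a binary tensor and an integer $k$ such that every choice of optimal one-way clusterings with $k$ parts satisfies*
$$\mathrm{err}_1(\mathcal P)\ge\Big(\frac1{2^{1/m}-1}-\varepsilon\Big)\mathrm{OPT}_1\quad\text{and}\quad \mathrm{err}_1(\mathcal P)>0.$$

*Proof.* Let $Q=\{0,1,\dots,m\}$ and $\Sigma=\{\mathrm{shared},\mathrm{private}\}$, with $\pi_j(\mathrm{shared})=0$ and $\pi_j(\mathrm{private})=j$. Use the conjunction with $\theta_j=\theta=2^{-1/m}$ for $j\ge1$, and with $\theta_0\in(1/2,\theta)$. Put $\mu=\theta_Q$. By (2), for $j\ge1$,
$$a:=\kappa(\{j\})=\mu\Big(\frac1\theta-1\Big)<a_0:=\kappa(\{0\})=\mu\Big(\frac1{\theta_0}-1\Big),\qquad\kappa(\{1,\dots,m\})=\mu.$$

Take $G$ from Lemma 4.2 with $N\ge6t^3/\eta$, and let $k=|Y|/N$. We divide all errors by $|Y|^m$. By part (a), lines in the shared direction show that $\mathrm{OPT}_1\le a_0+\eta$. Lines in the private direction show that each one-way optimum is at most $a+\eta$.

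Refine an optimal one-way clustering $\mathcal P_j$ using Fact 2.2. At most $6t^3k\le\eta|Y|$ points become singletons. Let $\beta_j$ be the fraction of points with $0\in R_j(y)$. Every other point in a sunflower has $R_j(y)=\{j\}$. Part (b), with singletons in the other modes, gives
$$a+\eta\ge\beta_ja_0+(1-\eta-\beta_j)a-\eta.$$
Hence $\beta_j\le3\eta/(a_0-a)$.

Now apply part (b) to all the refinements together. It gives
$$\mathrm{err}_1(\mathcal P)\ge\mu\Big(1-m\eta-\frac{3m\eta}{a_0-a}\Big)-\eta.$$
As $\eta\to0$, the ratio of this bound to $a_0+\eta$ tends to $\mu/a_0=\theta_0/(1-\theta_0)$. That tends to $1/(2^{1/m}-1)$ as $\theta_0\to\theta$. ∎

### 4.4 The reduction

Start from a label cover instance as in Fact 2.1. Define an $m$-partite hypergraph with vertex classes
$$V_j=W^{j-1}\times U\times W^{m-j}.$$
Each tuple of edges $e_i=(u_i,w_i)$, $i\in[m]$, gives a hyperedge $h=(v_1,\dots,v_m)$, where $v_j$ is $(w_1,\dots,w_m)$ with $w_j$ replaced by $u_j$. Distinct tuples give distinct hyperedges. By biregularity, every vertex lies in the same constant number $d$ of hyperedges.

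A label for a vertex is a tuple of labels for its $m$ entries. These label sets all have the same size, and we identify them with one set $\Sigma$. Put $Q=\Sigma_W^m$, so $|Q|\ge m$. Let $\pi_{h,j}:\Sigma\to Q$ apply $\sigma_{e_j}$ in position $j$ and copy the other positions.

**Lemma 4.4.** *In the YES case, some labeling $\ell$ makes the $m$ values $\pi_{h,j}(\ell(v_j))$ equal on every hyperedge. In the NO case, every labeling makes them pairwise distinct on at least a $1-m^2\delta$ fraction of the hyperedges.*

*Proof.* In the YES case, apply a satisfying labeling to every entry.

In the NO case, fix $i\ne j$ and condition on all edges except $e_j$. Then $v_j$ depends only on $u_j$, and $v_i$ depends only on $w_j$. Position $j$ of their labels thus defines a labeling of $U$ and $W$. If the two projected labels agree, this labeling satisfies $e_j$, which happens with probability at most $\delta$. Take a union bound over pairs. ∎

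Fix a constant $C\ge1$ and a template on $Q$ from Lemma 4.1. Given $\eta>0$, choose the remaining constants in this order.

1. Choose $\gamma>0$ so that $|a-c|^p\ge|a|^p-\eta$ for every value $a$ of $F$ and every $|c|\le\gamma$.
2. Choose $t$ large enough for Lemma 4.2 and so that $(t/d-1)\gamma^p\ge\max|F|^p$.
3. Put $M=(|\Sigma|+2)!\,t^{|\Sigma|+2}$ and choose $N\ge mCM/\delta$.
4. Choose $T$ as in Lemma 4.2.

For each tuple of maps $(\pi_1,\dots,\pi_m)$, fix a gadget from Lemma 4.2. These are constantly many objects of constant size, so they can be built into a deterministic reduction. Let $G_h$ be the gadget for the maps of $h$.

The tensor $A$ has modes $X_j=V_j\times Y$, each of size $n$. Its entries are
$$A\big((v_1,y_1),\dots,(v_m,y_m)\big)=\begin{cases}G_h(y_1,\dots,y_m)&\text{if }h=(v_1,\dots,v_m)\text{ is a hyperedge},\\0&\text{otherwise.}\end{cases}$$
Cells of the first kind are *live*, and $Z$ denotes their number. Set $k=n/N$. The tensor has polynomial size.

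**Proposition 4.5.** *In the YES case, some clustering with $k$ parts per mode has $\mathrm{err}_p^p\le(\kappa_1+\eta)Z$.*

*Proof.* Take the labeling of Lemma 4.4, and partition each $\{v\}\times Y$ into lines in direction $\ell(v)$. Blocks that do not lie over a hyperedge are identically zero. Over each hyperedge, Lemma 4.2(a) applies. ∎

**Proposition 4.6.** *In the NO case, every clustering with at most $Ck$ parts per mode has*
$$\mathrm{err}_p^p\ge\big((1-(m^2+1)\delta)\,\kappa_m-2\eta\big)Z.$$

*Proof.* Regard an index $(v,s,x)$ as a tuple with $|\Sigma|+2$ coordinates, and refine every part using Fact 2.2. This does not increase the error. In each mode, the fraction of indices that become singletons is at most $CkM/n\le\delta/m$. Call a sunflower *spread* if its coordinate $v$ is free.

Consider a block with a spread factor. Once the indices in the other modes are fixed, at most $d$ of the $t$ remaining cells are live. So the block has at least $t/d-1$ zero cells that are not live for each live cell. Let $c$ be its constant.

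- If $|c|\le\gamma$, a live cell with entry $a$ costs at least $|a|^p-\eta$.
- If $|c|>\gamma$, the cells that are not live cost at least $\max|F|^p$ per live cell.

In both cases the block costs at least the sum of $|a|^p-\eta$ over its live cells.

Every other block lies over a single tuple of vertices. For each vertex $v$, define a regular partition $\mathcal P^v$ of $Y$ as follows. The points $y$ for which $(v,y)$ lies in a spread sunflower form the marked part, and the remaining parts are inherited. Summing over blocks gives
$$\mathrm{err}_p^p\ \ge\ |Y|^m\sum_{h=(v_1,\dots,v_m)}\Big(\mathrm{cost}\big(G_h,(\mathcal P^{v_1},\dots,\mathcal P^{v_m})\big)-\eta\Big).$$

Choose a uniform hyperedge $h$ and, independently for each vertex $v$, a uniform point $y_v\in Y$. By Lemma 4.2(b),
$$\mathrm{err}_p^p/Z\ \ge\ \mathbb E\,\kappa\Big(\bigcup_jR_j(y_{v_j})\Big)-2\eta, \tag{3}$$
where $R_j$ is defined from $\mathcal P^{v_j}$ and $\pi_{h,j}$.

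The points $y_v$ define a labeling. If $y_v$ lies in an unmarked sunflower with a constant seed, let $\ell(v)$ be one of its free coordinates. Otherwise let $\ell(v)$ be a fixed label. This labeling is independent of $h$. Unless $y_{v_j}$ is an unmarked singleton, $R_j(y_{v_j})$ contains $\pi_{h,j}(\ell(v_j))$.

Each $v_j$ is uniform in $V_j$, so some $y_{v_j}$ is an unmarked singleton with probability at most $\delta$. By Lemma 4.4, two projected labels coincide with probability at most $m^2\delta$. Outside these events, the union in (3) has at least $m$ elements, and its cost is at least $\kappa_m$. ∎

### 4.5 The approximation threshold

**Theorem 4.7.** *Fix $m\ge2$, $p\in[1,\infty]$, $C\ge1$ and $\varepsilon>0$. Given an integer tensor of order $m$, an integer $k$ and a number $\tau>0$, it is NP-hard to distinguish the following cases.*

- *Some clustering with $k$ parts per mode has $\mathrm{err}_p\le\tau$.*
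- *Every clustering with at most $Ck$ parts per mode has $\mathrm{err}_p\ge(\rho_p^-(m)-\varepsilon)\tau$.*

*For $p\le2$ this holds for binary tensors.*

*Proof.* Let $p<\infty$. By Propositions 4.5 and 4.6, the $p$th power of the gap is at least
$$\frac{(1-(m^2+1)\delta)\kappa_m-2\eta}{\kappa_1+\eta}.$$
First choose $\delta$ small in terms of $m$, $p$ and $\varepsilon$. This fixes $Q$. Then take the template of Lemma 4.1 with accuracy $\varepsilon/2$, and finally take $\eta$ small compared with $\kappa_1$.

For $p=\infty$, choose a finite $q>2$ with $(\mathbb E|S_m|^q)^{1/q}>m-\varepsilon$. Run the reduction with exponent $q$, random signs $\omega_r$, and
$$F=\sum_r\omega_r+|Q|+2m.$$
The shift does not change $\kappa$, and it makes every live entry at least $2m$.

In the YES case only one sign varies within a block, so $\mathrm{err}_\infty\le1$. In the NO case, suppose $\mathrm{err}_\infty<m$. Then no block contains both a live cell and a cell that is not live, and hence $\mathrm{err}_q^q\le Z\,\mathrm{err}_\infty^q$. For small $\delta$ and $\eta$, Proposition 4.6 gives $\mathrm{err}_\infty\ge m-\varepsilon$. ∎

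It remains to compare $\rho^-_p$ and $\rho^+_p$ for $2<p<\infty$. Split the $m$ signs into $b=\lfloor\min(p,m)\rfloor$ groups, each of size at least $m/(2b)$. By the Paley–Zygmund inequality, a sum of $g$ signs is at least $\sqrt g/2$ with probability at least $3/32$. This happens in all groups at once with probability at least $(3/32)^p$. Therefore
$$(\mathbb E|S_m|^p)^{1/p}=\Omega(\sqrt{mb})=\Omega\big(\sqrt{m\min(p,m)}\big).$$

Theorem 3.5, Lemma 3.6 and Theorem 4.7 now give our main result.

**Theorem 4.8.** *Assume P ≠ NP, and fix $m\ge2$.*

*(a) With the prescribed numbers of clusters, the best polynomial-time approximation ratio for order-$m$ tensor clustering in $\ell_p$ is $\Theta(m^{1/p})$ for $1\le p\le2$ and $\Theta(\sqrt{m\min(p,m)})$ for $2\le p\le\infty$. The implied constants are absolute.*

*(b) Among polynomial-time algorithms that may use a constant factor more clusters, the infimum of the achievable ratios is exactly $1/(2^{1/m}-1)$ for absolute error and exactly $m$ for squared error.*

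*In both parts, the upper bound is achieved by mode-wise clustering.*

**Bregman divergences.** The factor $m$ also governs the loss $\mathcal D(A,B)$ obtained by summing a scalar Bregman divergence over the cells. Let the generator $\phi$ have a continuous, positive second derivative on an open interval containing the entries. The best block constants are the block means [BDGMM07].

On a short interval, the divergence is within a factor $1\pm\varepsilon$ of a multiple of squared error. Mapping the two values of our binary instances into such an interval shows that every ratio below $m$ is NP-hard.

Conversely, suppose the divergence is jointly convex, as the generalized Kullback–Leibler divergence is. In the notation of Proposition 3.4,
$$\mathcal D(A,A_m)=\sum_j\mathcal D(A_{j-1},A_j)\le\sum_j\mathcal D(A,\Pi_jA).$$
The equality holds because $\mathcal D(A_{i},A_j)$ is the sum of $\phi(A_{i})-\phi(A_j)$ over the cells whenever $i\le j$. The inequality is Jensen's. This is the classical tensorization of $\phi$-entropy [LO00]. So the mode-wise method loses a factor of at most $m$, with no curvature term.

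## 5. Conclusion

In the worst case, the loss from clustering the modes of a tensor separately cannot be recovered by a polynomial-time algorithm. For absolute error, a conjunction of biased bits is both the extremal case of an isoperimetric inequality and the template for a matching reduction. This yields the constant $1/(2^{1/m}-1)$, which is $1+\sqrt2$ for matrices.

Our thresholds are exact for $p\in\{1,2\}$ with extra clusters. For other $p$, and for the prescribed numbers of clusters, they are determined only up to an absolute constant, and the exact constants remain open. The hard instances also use a number of clusters proportional to the side length of the tensor, so they leave room for better algorithms when the number of clusters is small.
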